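\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\VV{\mathbb{V}}
\def\LL{\mathbb{L}}
\def\T{\mathcal{T}}
\def\Q{\mathcal{Q}}
\def\Err{\mathrm{Err}}
\def\Reg{\mathrm{Regret}}
\def\tO{\widetilde{O}}
\def\one{\mathbf{1}}
\def\se{\sigma_\epsilon^2}

\begin{document}

\title{When Is Local Privacy Free in Reinforcement Learning?\\ Tight Problem-Dependent Regret at Every Privacy Level}
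\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bernstein-type exploration makes joint differential privacy asymptotically free in tabular reinforcement learning. We determine how much of this gain survives under $\epsilon$-local differential privacy (LDP), for every $\epsilon>0$. With $S$ states, $A$ actions, horizon $H$ and $T$ steps, we give an efficient, sequentially interactive $\epsilon$-LDP algorithm whose regret is
$$\tO\left(\sqrt{SAH^2T\left(\VV+\frac{\LL}{\epsilon}+\frac{SHe^\epsilon}{(e^\epsilon-1)^2}\right)}\right)$$
plus lower order terms. Here $\VV\le1$ is the normalized total variance of the MDP, and $\LL$ is its $\ell_1$ counterpart, the mean squared total variation of the optimal value along a trajectory. The algorithm knows neither quantity. We prove that all three terms are necessary on classes of MDPs with prescribed $\VV$ and $\LL$, provided $T$ is large and $H$ is at most polynomial in $S$. In this range the largest possible $\LL$ has order $\min\{H,(SH)^{2/3}\}$. Consequently, up to logarithmic factors, local privacy is free in the worst case exactly when $e^\epsilon\gtrsim SH$ and $\epsilon\gtrsim\min\{H,(SH)^{2/3}\}$. For MDPs with few decisive steps, the first condition alone gives the non-private minimax rate.
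\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
When Reinforcement Learning (RL) is used to personalize a treatment or a service, each episode is the record of one person. Two notions of privacy are common. Under joint differential privacy (JDP), users trust the agent with their trajectories \citep{vietri}. Under local differential privacy (LDP), each user randomizes her data before the agent sees it \citep{garcelon}.

\citet{qiao} showed that JDP is asymptotically free. By privatizing a Bernstein-type bonus and applying the law of total variance, they matched the non-private minimax regret $\sqrt{SAH^2T}$ in the leading term. Under LDP their method gives $\tO(\sqrt{SAH^2T}+S^2A\sqrt{H^5T}/\epsilon)$. The Bernstein bonus improves only the first term, and that term dominates only when $\epsilon\ge S^{1.5}A^{0.5}H^{1.5}$. This leaves two questions. How large must $\epsilon$ really be for local privacy to be free? And does the variance of an MDP still determine its difficulty when the agent is not trusted?

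We answer both. Write
$$\se=\frac{e^\epsilon}{(e^\epsilon-1)^2},$$
which has order $\epsilon^{-2}$ for $\epsilon\le1$ and order $e^{-\epsilon}$ for $\epsilon\ge1$. The regret has three sources. The first is the total variance $\VV$, as in non-private RL. The second is a noise floor $SH\se$, which small variance does not reduce but which vanishes exponentially in $\epsilon$. The third is $\LL/\epsilon$, where $\LL$ measures the \emph{total variation} of the value along a trajectory. The ratio $\LL/\VV\in[1,H]$ is the effective number of steps that decide the outcome of an episode, and an $\epsilon$-LDP message can describe only about $\epsilon$ of them.

\begin{table}[t]
\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{|c|c|c|}
\hline
Result & Regret under $\epsilon$-LDP & Mechanism\\
\hline
Private-UCB-VI \citep{chowdhury} & $\tO(\sqrt{SAH^3T}+S^2A\sqrt{H^5T}/\epsilon)$ & fixed\\
DP-UCBVI \citep{qiao} & $\tO(\sqrt{SAH^2T}+S^2A\sqrt{H^5T}/\epsilon)$ & fixed\\
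\textbf{LDP-DVI (Theorem \ref{thm:local})} & $\tO\big(\sqrt{SAH^2T(\VV+\LL/\epsilon+SH\se)}\big)^\star$ & interactive\\
\hline
Lower bound \citep{richard} & $\Omega\big(\sqrt{SAHT(1+S\se)}\big)^\dagger$ & interactive\\
Lower bound \citep{yang} & $\Omega(S\sqrt{H^3T}/\epsilon)^\dagger$ for $\epsilon\le1$, $A=2$, $S\gtrsim H^4$ & fixed\\
\textbf{Lower bound (Theorem \ref{thm:lower})} & $\Omega\big(\sqrt{SAH^2T(\VV+\LL/\epsilon+SH\se)}\big)$ & interactive\\
\hline
\end{tabular}}
\caption{Regret of tabular RL under LDP. Lower bounds are for large $T$. An interactive mechanism may depend on the messages of earlier users. $\star$: an additive $\tO(SAH^2+SAH^3/\epsilon)$ is omitted. $\dagger$: proved for the smaller class of stationary MDPs.}\label{tab}
\end{table}

\noindent\textbf{Our contributions.}
\begin{itemize}
\item We design LDP-DVI (Algorithm \ref{alg:main}), whose regret adapts to the unknown $\VV$ and $\LL$ at every privacy level (Theorem \ref{thm:local}). To our knowledge, this is the first variance-dependent regret bound for tabular RL under LDP.
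\item We prove a matching lower bound on classes of MDPs with prescribed $\VV$ and $\LL$ (Theorem \ref{thm:lower}). In particular, two classes with the same variance can have private minimax regrets that differ by a factor of nearly $\sqrt H$.
\item We prove a \emph{law of total variation}, $\LL\lesssim\min\{H,(SH)^{2/3}\}$ (Lemma \ref{lem:ltv}). It yields the worst-case minimax regret for all $\epsilon$ and the threshold at which LDP becomes free (Corollary \ref{cor:minimax}).
\end{itemize}

\subsection{Related work}
Table \ref{tab} lists the closest results. The algorithms of \citet{garcelon}, \citet{chowdhury} and \citet{qiao} all release noisy visitation counts. \citet{richard} found the minimax regret for all $\epsilon$ when $H=1$, where $\LL=\VV$ and the term $\LL/\epsilon$ plays no role. For stationary MDPs and $\epsilon\le1$ he proved the upper bound $\tO(H^2S^2\sqrt{AK}/\epsilon)$, where $K=T/H$. We use his observation that a user who runs a deterministic policy need not report her actions. \citet{yang} strengthened the lower bound for stationary MDPs and fixed mechanisms. We work with non-stationary MDPs, as \citet{qiao} do, and we allow interaction (Remark \ref{rem:inter}).

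Without privacy, variance-dependent regret bounds were developed by \citet{zanette}, \citet{zhou23} and \citet{zhang24}, building on \citet{azar}. Our algorithm uses reference values \citep{sidford,zhang20} and estimates differences of value functions, as in the truncated variance-reduced value iteration of \citet{jin24}. Our Privatizer combines local hashing \citep{wang17} with random binning and subsampling, in the spirit of sparse vector aggregation \citep{zhou22}.

Our lower bound uses the waiting state of \citet{domingues} and information bounds of the type proved by \citet{duchi19} and \citet{barnes}. The exponent in the law of total variation corresponds to the $n^{-1/3}$ threshold that \citet{braverman} found for the coin problem. Our nested random walk is modeled on their recursive majority construction.

\subsection{A remark on technical novelty}
A count-based Privatizer adds noise to $S$ numbers for each triple $(h,s,a)$, although planning uses only one linear combination of them. We let the user report that combination directly, as a temporal-difference error. The difficulty is that the value function keeps changing, so old reports become stale. The usual remedy is to keep only the latest $1/H$ fraction of the data \citep{jin18}, which costs a factor $\sqrt H$. Without privacy, reference values push this loss into a lower order term. Under LDP the loss also multiplies the noise floor, which is of order $\sqrt T$.

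We apply the dyadic decomposition behind the Binary Mechanism \citep{chan} to the sequence of value functions instead of the counts. Each dyadic increment is a fixed function while it is being estimated. We cut it into slices by magnitude, and small slices can be amplified before privatization. A large slice is harmful only when the increment at the next state far exceeds its conditional mean. An entropy inequality shows that this is rare along a trajectory (Lemma \ref{lem:super}). A charging argument over time then bounds the total cost without any loss in $H$ (Lemma \ref{lem:window}).

\section{Notations and Problem Setup}\label{sec:setup}
We write $[N]=\{1,\dots,N\}$ and $u_+=\max\{u,0\}$. The letter $C$ denotes absolute constants that may change from line to line. The notation $\tO$ hides powers of $\log(2SAT/\beta)$, where $\beta$ is the failure probability. It hides no dependence on $\epsilon$.

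\subsection{Markov decision processes and regret}
An episodic MDP has a state space $\mathcal S$ of size $S$, an action space of size $A$, horizon $H$ and initial distribution $\nu$. At step $h$, taking action $a$ in state $s$ produces a reward $r_h\in[0,1]$ and a next state $s_{h+1}\sim P_h(\cdot|s,a)$. Their laws are unknown and may depend on $h$. We use the standard value functions $V^\pi_h,V^\star_h,Q^\star_h$ and write $V_1(\nu)=\E_{s\sim\nu}V_1(s)$. Over $K$ episodes, with $T=KH$,
$$\Reg(K)=\sum_{k=1}^K\big[V_1^\star(\nu)-V_1^{\pi_k}(\nu)\big].$$

\begin{definition}[Total variance and total variation]
Let $\delta_h=\frac1H\big(r_h+V^\star_{h+1}(s_{h+1})-Q^\star_h(s_h,a_h)\big)$. With maxima taken over deterministic Markov policies,
$$\VV=\max_\pi\E_\pi\sum_{h=1}^H\delta_h^2,\qquad \LL=\max_\pi\E_\pi\Big(\sum_{h=1}^H|\delta_h|\Big)^2.$$
\end{definition}

We always have $\VV\le\LL\le H\VV$. The left end is approached when one random event decides the episode. The right end is approached when the value moves like a random walk.

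\subsection{Local differential privacy under episodic RL}
In episode $k$, the agent uses the earlier messages and its own randomness to choose a policy $\pi_k$ and a mechanism $\mathcal M_k$. It sends both to a new user. She runs $\pi_k$, obtains a trajectory $X_k$, and returns only $\mathcal M_k(X_k)$.

\begin{definition}[LDP]
The protocol is $\epsilon$-LDP if every mechanism $\mathcal M_k$ that it can choose satisfies $\P[\mathcal M_k(X)\in E]\le e^\epsilon\,\P[\mathcal M_k(X')\in E]$ for all trajectories $X,X'$ and all events $E$.
\end{definition}

\begin{remark}\label{rem:inter}
This is the sequentially interactive model of \citet{duchi13}. Each user receives the same guarantee as in \citet{qiao}. However, the algorithms of \citet{qiao} and \citet{richard} use one fixed mechanism, whereas ours depends on the current value estimates. Our lower bound covers both kinds.
\end{remark}

\section{Algorithm}\label{sec:alg}
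In this section, in Section \ref{sec:sketch} and in Appendices \ref{app:value} and \ref{app:main}, \emph{all rewards are divided by $H$}, so that values lie in $[0,1]$. We assume that $K+1$ is a power of two, which at most doubles $K$. For $z=(h,s,a)$, let $PV(z)=\E[V_{h+1}(s_{h+1})|z]$ and $\T V(z)=\E[r_h|z]+PV(z)$. Set
$$\kappa=\lceil\log_2(2T)\rceil,\quad\gamma_0=2^{-\kappa},\quad M=\kappa^2,\quad\Lambda=400M,\quad\iota=7\ln(2SAT/\beta).$$

The algorithm works with any Privatizer that releases a sparse vector without bias. We construct one in Section \ref{sec:priv}.

\begin{assumption}[Private vectors]\label{assump}
There are $B\ge1$ and $c_0,c_1,c_2\ge0$ with the following property. Let $n\ge1$ be public, and let $y\in[-1,1]^{[H]\times\mathcal S}$ have at most one nonzero entry for each $h$ and satisfy $\|y\|_2^2\le n$. Then the Privatizer returns $\widehat y$ with
$$\E\widehat y=y,\qquad\|\widehat y\|_\infty\le B,\qquad\E\|\widehat y\|_2^2\le c_0n+c_1\|y\|_1^2+c_2\|y\|_2^2.$$
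\end{assumption}

\noindent\textbf{Blocks.} The algorithm maintains value functions $V^1\ge V^2\ge\cdots$. A \emph{block} is a set of episodes $[i2^j,(i+1)2^j)\subseteq[K]$ with $i\ge1$ and $j\ge0$. It is a \emph{phase} if $i=1$, and every block lies inside one phase. It is a \emph{right block} if $i\ge3$ is odd. For a right block $I$, let $I^-$ be the preceding block of the same length. For a block $J=[k_1,k_2)$, let $W_J=V^{k_1}-V^{k_2}\ge0$. If $\bar k$ is the first episode in the phase of $k$, the binary expansion of $k$ gives
\begin{equation}\label{eq:dyadic}
V^k=V^{\bar k}-\sum_{\text{right blocks }I\ni k}W_{I^-}.
\end{equation}

\noindent\textbf{Queries.} A \emph{query} $\alpha$ consists of a block $I_\alpha$, a weight $\gamma_\alpha$, and a function $F^\alpha_h(r,s')\in[0,1]$ that is known when the block starts. Let $f_\gamma(u)=\min\{(u-\gamma)_+,\gamma\}$ be the slice of $u$ between $\gamma$ and $2\gamma$.
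\begin{itemize}
\item Each phase has one \emph{reference query}, with weight $1$ and $F_h(r,s')=1-r-V^{\bar k}_{h+1}(s')$.
\item Each right block $I$ has one \emph{correction query} for each $\gamma\in\{\frac12,\frac14,\dots,\gamma_0\}$, with weight $\gamma$ and $F_h(r,s')=f_\gamma(W_{I^-,h+1}(s'))/\gamma$.
\end{itemize}
Let $\Q_k$ be the set of queries whose block contains $k$. Then $|\Q_k|\le M$ and $\sum_{\alpha\in\Q_k}\gamma_\alpha\le\kappa$. Let $\mu_\alpha(z)=\E[F^\alpha_h(r_h,s_{h+1})|z]$. Since $\sum_\gamma f_\gamma(u)=(u-\gamma_0)_+$ on $[0,1]$, equation \eqref{eq:dyadic} implies
\begin{equation}\label{eq:decomp}
0\le1-\sum_{\alpha\in\Q_k}\gamma_\alpha\mu_\alpha(z)-\T V^k(z)\le\kappa\gamma_0.
\end{equation}

\noindent\textbf{Reports.} For each pair $(\alpha,z)$, the agent keeps an interval $[\ell,u]$ for $\mu_\alpha(z)$ and two test points
$$q^-=\ell+w,\qquad q^+=\ell+2w,\qquad\text{where }w=\min\{(u-\ell)/3,\ \ell+\gamma_0\}.$$
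Write $z_h=(h,s_h,a_h)$. For each $\alpha\in\Q_k$ and each sign, the user forms the vector $y^{\alpha,\pm}$ with entries
\begin{equation}\label{eq:report}
y^{\alpha,\pm}(h,s_h)=\chi_h\cdot\big(F_h^\alpha(r_h,s_{h+1})-q^\pm_\alpha(z_h)\big)
\end{equation}
and zeros elsewhere. Here $\chi_h=1$ if $\gamma_\alpha\sum_{t<h}y^{\alpha,\pm}(t,s_t)^2\le\Lambda-1$ for all $\alpha\in\Q_k$ and both signs, and $\chi_h=0$ otherwise. This truncation guarantees $\|y^{\alpha,\pm}\|_2^2\le\Lambda/\gamma_\alpha$. The indicator $\chi_h$ is non-increasing in $h$ and is determined before the $h$-th transition.

\begin{algorithm}[tbh]
\caption{LDP-DVI (locally private dyadic value iteration)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $K$, $\beta$, and a Privatizer satisfying Assumption \ref{assump}.
\STATE \textbf{Initialize}: $V^1_h(\cdot)=(H-h+1)/H$. Let $V^k_{H+1}=0$ for all $k$, and $b(\Sigma)=3\sqrt{\iota\Sigma}+4MB\iota$.
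\FOR{$k=1,\dots,K$}
\STATE For each query $\alpha$ whose block starts at $k$ and each $z$, set $[\ell,u]=[0,1]$ and $Y^\pm=\Sigma^\pm=0$.
\STATE Set $Q^k(z)=1-\sum_{\alpha\in\Q_k}\gamma_\alpha\ell_\alpha(z)$. Let $\pi_k$ be a deterministic policy that is greedy for $Q^k$.
\STATE Set $V_h^{k+1}(s)=\min\{V_h^k(s),\ \max_aQ^k(h,s,a)_+\}$.
\STATE Draw $(\alpha,\circ)$ uniformly from $\Q_k\times\{-,+\}$. Send it to the user with $\pi_k$, $\Q_k$ and the test points.
\STATE The user runs $\pi_k$ and releases $y^{\alpha,\circ}$ through the Privatizer with $n=\Lambda/\gamma_\alpha$. Let $\widetilde y_k=2|\Q_k|\,\widehat y$.
\FOR{each $(h,s)$, using the variables of the pair $(\alpha,z)$ with $z=(h,s,\pi_{k,h}(s))$}
\STATE Add $\widetilde y_k(h,s)$ to $Y^\circ$ and $\widetilde y_k(h,s)^2$ to $\Sigma^\circ$.
\STATE If $Y^-\ge2b(\Sigma^-)$, set $\ell\leftarrow q^-$. If $Y^+\le-2b(\Sigma^+)$, set $u\leftarrow q^+$. In either case, reset $Y^\pm=\Sigma^\pm=0$.
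\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Algorithmic design.} The agent never estimates a visitation count. The mean of a report is the unknown visitation probability times $\mu_\alpha(z)-q^\pm$, so its sign alone tells the agent how to shrink the interval. The threshold $b(\Sigma)$ is an empirical Bernstein bound computed from privatized data, which is why $\VV$ and $\LL$ need not be known. Apart from the Privatizer, each episode takes $\tO(SAH)$ time and memory.

\section{Main results}\label{sec:results}
We begin with a bound for a general Privatizer. It is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumption \ref{assump}, with probability at least $1-\beta$, Algorithm \ref{alg:main} satisfies
$$\Reg(K)\le\tO\Big(\sqrt{SAH^2T\,(c_0+c_1\LL+c_2\VV)}+SAH^2(B+c_1H+c_2)\Big).$$
\end{theorem}

Substituting the parameters of our Local Privatizer (Lemma \ref{lem:priv}) gives the main upper bound.

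\begin{theorem}[Regret under LDP]\label{thm:local}
For every $\epsilon>0$, Algorithm \ref{alg:main} with the Local Privatizer is $\epsilon$-LDP. For every MDP and every $K$, with probability at least $1-\beta$,
$$\Reg(K)\le\tO\left(\sqrt{SAH^2T\Big(\VV+\frac\LL\epsilon+SH\se\Big)}+SAH^2+\frac{SAH^3}\epsilon\right).$$
\end{theorem}

The law of total variance bounds $\VV$, and Cauchy--Schwarz then gives $\LL\le H$. When there are few states, more is true.

\begin{lemma}[Law of total variation]\label{lem:ltv}
Every MDP has $\VV\le1$ and $\LL\le\min\{H,\,12(SH)^{2/3}\}$.
\end{lemma}

Let $\lambda^\star=\min\{H,(SH)^{2/3}\}$, and let $\mathfrak M(v,\lambda)$ be the class of MDPs with $\VV\le v$ and $\LL\le\lambda v$.

\begin{theorem}[Lower bound]\label{thm:lower}
For every integer $D\ge1$ there is $c_D>0$ such that the following holds. Let $S,H\ge6$, $A\ge2$ and $H\le S^D$. Let $\epsilon>0$, $v\in(0,1]$, $\lambda\in[1,\lambda^\star]$ and $K\ge SAH^3(v+SH\se)/v^2$. Then every $\epsilon$-LDP protocol has, on some MDP in $\mathfrak M(v,\lambda)$,
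$$\E\,\Reg(K)\ge c_D\sqrt{SAH^2T\Big(v+\frac{\lambda v}\epsilon+SH\se\Big)}.$$
\end{theorem}

For these $K$, the additive terms of Theorem \ref{thm:local} are dominated. Taking $\beta=1/T$, the two theorems therefore determine the minimax regret of $\mathfrak M(v,\lambda)$ up to logarithmic factors. If $S\ge\sqrt H$, they cover every possible ratio $\LL/\VV$. The condition $H\le S^D$ is used only for the middle term. Taking $v=1$ and $\lambda=\lambda^\star$ and using Lemma \ref{lem:ltv} gives the worst case.

\begin{corollary}[Minimax regret]\label{cor:minimax}
Fix $D$. For $S,H\ge6$, $A\ge2$, $H\le S^D$, $\epsilon>0$ and $K\ge SAH^3(1+SH\se)$, the minimax expected regret under $\epsilon$-LDP is
$$\widetilde\Theta\left(\sqrt{SAH^2T\Big(1+\frac{\min\{H,(SH)^{2/3}\}}\epsilon+\frac{SHe^\epsilon}{(e^\epsilon-1)^2}\Big)}\right).$$
\end{corollary}

Up to logarithmic factors, the ratio of private to non-private minimax regret thus passes through four regimes:
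\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Budget & $\epsilon\le1$ & $1\le\epsilon\le\ln(SH/\lambda^\star)$ & $\ln(SH/\lambda^\star)\le\epsilon\le\lambda^\star$ & larger $\epsilon$\\
\hline
Ratio & $\sqrt{SH}/\epsilon$ & $\sqrt{SHe^{-\epsilon}}$ & $\sqrt{\lambda^\star/\epsilon}$ & $1$\\
\hline
\end{tabular}
\end{center}
For $\epsilon\le1$, the regret is $\tO(S\sqrt{AH^3T}/\epsilon)$, smaller than the bound of \citet{qiao} by a factor $SH\sqrt A$. In this regime Theorem \ref{thm:lower} also shows that small variance does not help at all.

Once $\epsilon\ge\ln(SH/v)$, the noise floor is negligible on $\mathfrak M(v,\lambda)$, and privacy is free exactly when $\epsilon=\widetilde\Omega(\lambda)$. For example, suppose that each trajectory contains at most $j$ random transitions. Then $\LL=O(j+1)$ by Cauchy--Schwarz, so $\epsilon=j+\ln(SH)$ suffices for regret $\tO(\sqrt{SAH^2T})$ when $T$ is large.

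\section{Choice of Privatizer}\label{sec:priv}
Let $\epsilon_0=\min\{\epsilon,\iota\}$, $m=\min\{H,\lfloor\epsilon/\epsilon_0\rfloor\}$ and $q=\lceil e^{\epsilon_0}\rceil$. The \emph{level} of a nonzero entry $y(x)$, where $x=(h,s)$, is the smallest power of two that is at least $\max\{|y(x)|,\gamma_0\}$. Let $\mathcal U$ be the set of pairs $(t,j)$ of powers of two with $\gamma_0\le t\le1$, $1\le j\le4H/m$ and $t^2j\le8n$.

The Local Privatizer publicly splits $[H]$ uniformly at random into $m$ groups whose sizes differ by at most one. It then treats each group $\mathcal G$ independently, as follows.
\begin{enumerate}
\item[(1)] \emph{Public randomness.} Draw $(t,j)$ uniformly from $\mathcal U$. Form $\mathcal C\subseteq\mathcal G$ by keeping each step with probability $1/j$. Draw a uniformly random function $\mathsf h:(\mathcal C\times\mathcal S\times\{-,+\})\cup\{\perp\}\to[q]$.
\item[(2)] \emph{Selection.} Let $c$ be the number of entries of level $t$ whose step is in $\mathcal G$. Suppose that $j/2<c\le j$ and that some of these entries have their step in $\mathcal C$. The user picks one of the latter, $x$, uniformly. With probability
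$$\frac{|y(x)|}t\cdot\frac c{2j\,(1-(1-1/j)^c)}$$
she sets $\xi=(x,\operatorname{sign}y(x))$. In all other cases $\xi=\perp$.
\item[(3)] \emph{Randomized response.} She sends $O=\mathsf h(\xi)$ with probability $p=e^{\epsilon_0}/(e^{\epsilon_0}+q-1)$. Otherwise she sends a uniformly random other element of $[q]$.
\item[(4)] \emph{Decoding.} Let $\widehat f(\xi')=(\one\{O=\mathsf h(\xi')\}-1/q)/(p-1/q)$. The agent sets
$$\widehat y(x)=2|\mathcal U|\,tj\,\big(\widehat f(x,+)-\widehat f(x,-)\big)$$
for $x\in\mathcal C\times\mathcal S$, and $\widehat y(x)=0$ for the other $x\in\mathcal G\times\mathcal S$.
\end{enumerate}

\begin{lemma}\label{lem:priv}
The Local Privatizer is $\epsilon$-LDP. It satisfies Assumption \ref{assump} with
$$c_0=\tO(SH\se+1/K),\qquad c_1=\tO(1/\epsilon),\qquad c_2=\tO(1),\qquad B=\tO(1+H/\epsilon).$$
\end{lemma}

The proof is in Appendix \ref{app:priv}. It matters that $\mathcal C$ is public: noise is then added to only a $1/j$ fraction of the coordinates, so the noise floor scales with the $\ell_2$ bound $n$ instead of an $\ell_1$ bound.

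\section{Proof Sketch}\label{sec:sketch}
\textbf{Optimism.} With high probability, every interval contains its mean. By \eqref{eq:decomp}, every $V^k$ then satisfies $V^k\ge\T V^k$, and hence $V^k\ge V^\star$. It suffices to bound $R=\sum_k[V_1^k(\nu)-V_1^{\pi_k}(\nu)]$.

\textbf{Cost of one query.} Fix a small $\eta>0$, used only in the analysis, and let $\tau=\iota^2/\eta$. Suppose $z$ has total visitation probability $N$ during the block of $\alpha$. Then the pair $(\alpha,z)$ contributes about $\gamma_\alpha\min\{N\mu_\alpha(z),\tau\}$ to $R$, plus $\eta\gamma_\alpha$ times the sum of its squared reports (Lemma \ref{lem:one}).

\textbf{Size of the reports.} The reference report equals $(-\delta_h)_h$ up to an error whose second moment is controlled by the regret. The correction reports, amplified by $\sqrt{\gamma_\alpha}/\gamma_\alpha$ relative to the slices they describe, are controlled by the regret entirely. So the squared reports contribute $\tO(\eta K(c_0+c_1\LL+c_2\VV))$, plus terms that can be absorbed (Lemma \ref{lem:size}).

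\textbf{Summing over queries.} There are more than $K$ queries, so we cannot pay $\gamma_\alpha\tau$ for each. We charge a right block to the smallest enclosing block in which $z$ is visited $G$ times as often, where $G$ is polylogarithmic. Slices below twice the mean decrease of the value over that larger block are cheap, because the decreases sum to at most one. The remaining slices cost $\tO(R/G)$ in total (Lemma \ref{lem:window}). Solving for $R$ and optimizing $\eta$ proves Theorem \ref{thm:main}.

\textbf{Lower bound.} We hide a slightly better action at about $SH$ places in a Markov chain whose value is a martingale. One random transition per episode gives the terms $v$ and $SH\se$. A random walk with $\lambda$ steps gives the term $\lambda v/\epsilon$. When $S<\sqrt\lambda$, the walk does not fit into $S$ states, and we simulate it by nested walks on a longer horizon.

\section{Conclusion}
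We characterized the regret of tabular RL under local privacy at every privacy level, in terms of the total variance and the total variation of the MDP. This identifies when the Bernstein gain survives and when privacy is free. Three questions remain open. We do not know whether a fixed mechanism can attain the same rates. Our lower bound for the term $\LL/\epsilon$ does not cover horizons superpolynomial in $S$. Finally, we have not determined whether the additive term $SAH^3/\epsilon$ is necessary, and we have made no attempt to optimize logarithmic factors.

\appendix

\section{Properties of value functions}\label{app:value}
Recall that rewards now lie in $[0,1/H]$, so $\delta_h=r_h+V^\star_{h+1}(s_{h+1})-Q_h^\star(s_h,a_h)\in[-1,1]$.

\begin{proof}[Proof of Lemma \ref{lem:ltv}]
Let $(Z_h)$ be any supermartingale with values in $[0,1]$. The function $\psi(u)=2u-u^2$ is increasing on $[0,1]$, so $\E[\psi(Z_{h+1})|\text{past}]\le\psi(Z_h)-\Var(Z_{h+1}|\text{past})$. Telescoping gives
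\begin{equation}\label{eq:var}
\E\sum_h\Var(Z_{h+1}|\text{past})\le1.
\end{equation}
Fix a deterministic Markov policy, and start it at any step and state. Applying \eqref{eq:var} to $V^\star_h(s_h)$ plus the rewards collected before step $h$ gives $\E\sum_h\delta_h^2\le1$. Hence $\VV\le1$ and $\LL\le H$.

Now take $Z_h=V_h^\star(s_h)$, which is also a supermartingale. For $x=(h,s)$, let $d_x$ be the probability of visiting $x$, and let
$$m_x=\E[Z_{h+1}|x]\le V_h^\star(s),\qquad a_x=\E\big[|Z_{h+1}-m_x|\,\big|\,x\big].$$
By \eqref{eq:var}, $\sum_xd_xa_x^2\le1$.

Let $Z'$ come from an independent copy of the trajectory. If the two copies are at $x$ and $x'$ at step $h$, the conditional mean of $\min\{Z_{h+1},Z'_{h+1}\}$ is at most $\min\{m_x,m_{x'}\}$. If $x=x'$, this mean equals $m_x-\frac12\E|Z_{h+1}-Z_{h+1}'|$, which is at most $m_x-a_x/2$ by Jensen's inequality. Telescoping $\E\min\{Z_h,Z_h'\}$ gives $\sum_xd_x^2a_x\le2$. By H\"older's inequality,
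$$\sum_xd_xa_x=\sum_x(d_xa_x^2)^{1/3}(d_x^2a_x)^{1/3}\cdot1\le(2SH)^{1/3}.$$
Reward noise adds at most $1/H$ to each $|\delta_h|$. So $\E\sum_h|\delta_h|\le L_0:=1+(2SH)^{1/3}$ from every starting point. By the Markov property,
$$\E\Big(\sum_h|\delta_h|\Big)^2=\E\sum_h\delta_h^2+2\,\E\sum_h|\delta_h|\sum_{t>h}|\delta_t|\le1+2L_0^2\le12(SH)^{2/3}.\qedhere$$
\end{proof}

We also need a tail bound. After any stopping time, the remaining sum of $\delta_h^2$ exceeds $2$ with probability at most $1/2$, by Markov's inequality. Each term is at most $1$. Restarting whenever the current partial sum exceeds $2$ gives, for all integers $j\ge1$,
\begin{equation}\label{eq:tail}
\P_\pi\Big[\sum_h\delta_h^2>3j\Big]\le2^{-j}.
\end{equation}

Call $V$ a \emph{supersolution} if its values lie in $[0,1]$, $V_{H+1}=0$, and $e_V(z):=V_h(s)-\T V(z)\ge0$ for all $z=(h,s,a)$. Both $V^\star$ and $V^1$ are supersolutions. By telescoping, for every policy $\pi$,
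\begin{equation}\label{eq:tele}
\E_\pi\Big[\sum_{t\ge h}e_V(z_t)\,\Big|\,s_h\Big]=V_h(s_h)-V_h^\pi(s_h).
\end{equation}
In particular, every supersolution satisfies $V\ge V^\star$.

\begin{lemma}\label{lem:super}
Let $V\ge V'$ be supersolutions and let $W=V-V'$. Let $\pi$ be a policy and let $\rho\ge V_1(\nu)-V_1^\pi(\nu)$. Write $U_h=W_{h+1}(s_{h+1})$. Then:
\begin{enumerate}
\item[(a)] $\E_\pi\sum_h\Var(U_h|z_h)\le6\rho$.
\item[(b)] $\E_\pi\sum_h\Var(f_\gamma(U_h)|z_h)\le6\gamma\rho$ for every $\gamma>0$.
\item[(c)] $\E_\pi\sum_h\big(U_h-2PW(z_h)-\gamma_0\big)_+\le6\kappa\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:super}]
We have $W_h(s_h)-PW(z_h)=e_V(z_h)-e_{V'}(z_h)$. So \eqref{eq:tele} gives $\E_\pi\sum_h|W_h(s_h)-PW(z_h)|\le2\rho$. Also $W_1(\nu)\le\rho$, because $V'\ge V^\pi$.

Let $\psi$ be concave, differentiable and $c$-Lipschitz on $[0,1]$, with $\psi(0)=0$. Let $\Delta_\psi(u,m)=\psi(m)+\psi'(m)(u-m)-\psi(u)$. Since $\E[U_h|z_h]=PW(z_h)$,
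\begin{align*}
\E_\pi\sum_h\Delta_\psi(U_h,PW(z_h))&=\E_\pi\sum_h\big[\psi(PW(z_h))-\psi(U_h)\big]\\
&\le2c\rho+\E_\pi\sum_h\big[\psi(W_h(s_h))-\psi(W_{h+1}(s_{h+1}))\big]\le3c\rho.
\end{align*}

For (a), take $\psi(u)=u-u^2/2$ and $c=1$.

For (b), take $\psi'=\gamma-f_\gamma$ and $c=\gamma$. Since $0\le f_\gamma'\le1$ almost everywhere,
$$\Delta_\psi(u,m)=\int_m^u(f_\gamma(t)-f_\gamma(m))\,dt\ge\int_m^u(f_\gamma(t)-f_\gamma(m))f'_\gamma(t)\,dt=\tfrac12(f_\gamma(u)-f_\gamma(m))^2.$$
The variance is at most the mean squared deviation from any constant, which gives (b).

For (c), take $\psi(u)=\gamma_0\ln\gamma_0-(u+\gamma_0)\ln(u+\gamma_0)$ and $c=2\kappa$. With $t=(u+\gamma_0)/(m+\gamma_0)$, we have $\Delta_\psi(u,m)=(m+\gamma_0)(t\ln t-t+1)$. The last factor is nonnegative, and its tangent at $t=e$ shows that it is at least $t-2$. Hence $\Delta_\psi(u,m)\ge(u-2m-\gamma_0)_+$.
\end{proof}

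\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Some preparations}
Let $\E_k$ and $\P_k$ condition on everything before episode $k$. Define
$$d_k(z)=\P_k[z_h=z,\ \chi_h=1],\qquad N_J(z)=\sum_{k\in J}d_k(z),\qquad B'=2MB.$$
For $k\in I_\alpha$, let $\widetilde y_k^{\alpha,\pm}(z)$ be the amount added in episode $k$ to the sum $Y^\pm$ of the pair $(\alpha,z)$, or zero if nothing is added. Then $|\widetilde y_k^{\alpha,\pm}(z)|\le B'$. The Privatizer is unbiased and $\chi_h$ is determined before the $h$-th transition, so
\begin{equation}\label{eq:mean}
\E_k\,\widetilde y_k^{\alpha,\pm}(z)=d_k(z)\big(\mu_\alpha(z)-q_\alpha^\pm(z)\big),
\end{equation}
with the test points of episode $k$. Let $Z_k=\sum_{\alpha\in\Q_k}\sum_{\pm}\sum_z\gamma_\alpha\,\widetilde y_k^{\alpha,\pm}(z)^2$.

\begin{lemma}\label{lem:conc}
With probability at least $1-\beta$, both of the following hold.
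\begin{enumerate}
\item[(a)] For all $\alpha,\pm,z$ and every interval of episodes inside $I_\alpha$, the sums over that interval satisfy $\big|\sum_k(\widetilde y_k^{\alpha,\pm}(z)-\E_k\widetilde y_k^{\alpha,\pm}(z))\big|\le b\big(\sum_k\widetilde y_k^{\alpha,\pm}(z)^2\big)$.
\item[(b)] $\sum_kZ_k\le2\sum_k\E_kZ_k+SHB'^2\iota$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
(a) Abbreviate the summands by $y_k$, and let $\Sigma=\sum_ky_k^2\le KB'^2$. We have $e^{t-t^2}\le1+t$ for $|t|\le1/2$. So for $|\theta|\le1/(2B')$, the variable $\exp\big(\theta\sum_k(y_k-\E_ky_k)-\theta^2\Sigma\big)$ has mean at most one. Thus $|\sum_k(y_k-\E_ky_k)|\le\theta\Sigma+\iota/\theta$ with probability at least $1-2e^{-\iota}$, for each such $\theta>0$.

Take a union bound over $\theta\in\{2^{-i}/(2B'):0\le i\le\kappa\}$, at most $2K\kappa$ queries, two signs, $SAH$ triples and $K^2$ intervals. The failure probability is at most $64SAT^5e^{-\iota}\le\beta/2$. Choosing the largest grid point $\theta\le\sqrt{\iota/\Sigma}$ gives the bound $3\sqrt{\iota\Sigma}+2B'\iota=b(\Sigma)$.

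(b) The contribution of one pair $(h,s)$ to $Z_k$ lies in $[0,B'^2]$. Divide it by $B'^2$, use $\E e^X\le e^{2\E X}$ for $X\in[0,1]$ together with Markov's inequality, and take a union bound over $(h,s)$.
\end{proof}

From now on we work on the event of Lemma \ref{lem:conc}.

\subsection{Proof of optimism}
\begin{lemma}\label{lem:opt}
Every interval $[\ell,u]$ always contains its mean $\mu_\alpha(z)$. Moreover, $Q^k\ge\T V^k$ for all $k\le K$, and $V^1,\dots,V^{K+1}$ are supersolutions.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:opt}]
Fix $(\alpha,z)$ and write $\mu=\mu_\alpha(z)$. The resets of the sums divide $I_\alpha$ into \emph{rounds}, and the test points are constant during each round. Let $N$ be the sum of $d_k(z)$ over a round. If the round ends with $\ell\leftarrow q^-$, then \eqref{eq:mean} and Lemma \ref{lem:conc}(a) give
\begin{equation}\label{eq:fire}
N(\mu-q^-)\ge b(\Sigma^-)\ge1.
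\end{equation}
If it ends with $u\leftarrow q^+$, then likewise $N(q^+-\mu)\ge1$. In both cases the new interval contains $\mu$.

Now \eqref{eq:decomp} gives $Q^k\ge\T V^k\ge0$. If $V^k$ is a supersolution, then $V^{k+1}_h(s)\ge\T V^k(z)\ge\T V^{k+1}(z)$ for every $z=(h,s,a)$. The last claim follows by induction.
\end{proof}

Define
$$R_k=V_1^k(\nu)-V_1^{\pi_k}(\nu),\qquad R=\sum_kR_k,\qquad\rho_k=V_1^{\bar k}(\nu)-V_1^{\pi_k}(\nu).$$
In the original units, $\Reg(K)\le HR$. Since $\lceil k/2\rceil\le\bar k$, we have $V_1^{\bar k}(\nu)-V_1^\star(\nu)\le R_{\lceil k/2\rceil}$. Hence $\rho_k\le R_{\lceil k/2\rceil}+R_k$, and
\begin{equation}\label{eq:rho}
\sum_k\rho_k\le3R.
\end{equation}

\subsection{Error decomposition}
For the pair $(\alpha,z)$ at the start of episode $k$, let $\omega^\alpha_k(z)=\mu-\ell+2w$. Since $\ell\le\mu\le u$,
\begin{equation}\label{eq:omega}
\max\{\mu-\ell,\,|\mu-q^\pm|\}\le\omega\le\min\{2,\ 2\mu+2\gamma_0\},\qquad\omega=4(\mu-q^-)+3(q^+-\mu).
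\end{equation}
Define
$$\Err_k=\sum_{\alpha\in\Q_k}\gamma_\alpha\sum_zd_k(z)\,\omega_k^\alpha(z),\qquad\Err=\sum_k\Err_k,\qquad\Gamma=c_0+c_1\LL+c_2\VV.$$

\begin{lemma}\label{lem:size}
For every $k$,
\begin{align*}
\P_k[\chi_H=0]&\le\tfrac1K+\tfrac18(\rho_k+\Err_k),\\
\E_kZ_k&\le CM^3\Gamma+CM^2(c_1H+c_2)(\rho_k+\Err_k).
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:size}]
For a correction query, let $\zeta_h^\alpha=F^\alpha_h(r_h,s_{h+1})-\mu_\alpha(z_h)$. For the reference query, let $\zeta^\alpha_h=W_{h+1}(s_{h+1})-PW(z_h)$ with $W=V^{\bar k}-V^\star$, so that $F^\alpha_h-\mu_\alpha(z_h)=-\delta_h-\zeta_h^\alpha$. In both cases $\gamma_\alpha\E_k\sum_h(\zeta^\alpha_h)^2\le6\rho_k$, by parts (b) and (a) of Lemma \ref{lem:super} respectively. Here we use that $I^-$ lies in the phase of $k$.

Put $g_h^\alpha=|\zeta_h^\alpha|+\chi_h\omega_k^\alpha(z_h)$. By \eqref{eq:report} and \eqref{eq:omega},
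\begin{equation}\label{eq:g}
|y^{\alpha,\pm}(h,s_h)|\le\one\{\alpha\text{ is the reference}\}|\delta_h|+g_h^\alpha,\qquad\sum_{\alpha\in\Q_k}\gamma_\alpha\E_k\|g^\alpha\|_2^2\le12M(\rho_k+\Err_k).
\end{equation}

If $\chi_H=0$, then $\gamma_\alpha\|y^{\alpha,\pm}\|_2^2>\Lambda-1$ for some query and sign. In that case $\sum_h\delta_h^2>99M$ or $\sum_\alpha\gamma_\alpha\|g^\alpha\|_2^2>99M$. The first claim follows from \eqref{eq:tail}, \eqref{eq:g} and Markov's inequality.

Each pair $(\alpha,\pm)$ is drawn with probability $1/(2|\Q_k|)$, and its report is scaled by $2|\Q_k|\le2M$. By Assumption \ref{assump},
$$\E_kZ_k\le2M\sum_{\alpha,\pm}\Big(c_0\Lambda+\gamma_\alpha\E_k\big[c_1\|y^{\alpha,\pm}\|_1^2+c_2\|y^{\alpha,\pm}\|_2^2\big]\Big).$$
The second claim follows from \eqref{eq:g}, the inequality $\|g^\alpha\|_1^2\le H\|g^\alpha\|_2^2$, and the definitions of $\VV$ and $\LL$.
\end{proof}

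\begin{lemma}\label{lem:decomp}
$R\le2(SH+\kappa+1)+2\Err$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:decomp}]
By \eqref{eq:tele}, $R_k=\E_k\sum_he_{V^k}(z_h)$. Applying \eqref{eq:tele} again at the first step with $\chi_h=0$ shows that the truncated steps contribute at most $\P_k[\chi_H=0]$.

For $z=(h,s,\pi_{k,h}(s))$ we have $V^{k+1}_h(s)\le Q^k(z)$. So \eqref{eq:decomp} and \eqref{eq:omega} give
$$e_{V^k}(z)\le V_h^k(s)-V_h^{k+1}(s)+\sum_{\alpha\in\Q_k}\gamma_\alpha\omega_k^\alpha(z)+\kappa\gamma_0.$$
Multiply by $d_k(z)\le1$ and sum over $z$ and $k$. The differences $V^k_h(s)-V^{k+1}_h(s)$ sum to at most $SH$. Lemma \ref{lem:size} and \eqref{eq:rho} then give $R\le SH+\Err+\kappa+1+\frac18(3R+\Err)$, and the claim follows.
\end{proof}

\subsection{Upper bounds of estimation error}
Fix $\eta\in(0,1/B']$ and let $\tau=\iota^2/\eta$. Then $b(\Sigma)\le2\eta\Sigma+4\iota/\eta$ for all $\Sigma\ge0$.

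\begin{lemma}\label{lem:one}
For every pair $(\alpha,z)$, with $I=I_\alpha$,
$$\sum_{k\in I}d_k(z)\omega_k^\alpha(z)\le C\eta\sum_{k\in I}\sum_\pm\widetilde y_k^{\alpha,\pm}(z)^2+C\min\{N_I(z)\mu_\alpha(z),\tau\}+2\gamma_0N_I(z).$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:one}]
Each completed round either doubles $\ell+\gamma_0$ or multiplies $u-\ell$ by at most $2/3$. By \eqref{eq:fire} and its counterpart for $q^+$, a round can be completed only while $u-\ell\ge1/K$. So there are at most $C\kappa\le C\iota$ rounds.

Consider one round without its last episode. Let $N$ and $\Sigma^\pm$ be the corresponding sums. Neither test has succeeded, so Lemma \ref{lem:conc}(a) gives $N(\mu-q^-)\le3b(\Sigma^-)$ and $N(q^+-\mu)\le3b(\Sigma^+)$. By \eqref{eq:omega}, $N\omega\le12b(\Sigma^-)+9b(\Sigma^+)$. The last episode adds at most $2$.

Summing over rounds bounds the left side of the claim by $C\eta\sum_{k,\pm}\widetilde y_k^{\alpha,\pm}(z)^2+C\tau$. By \eqref{eq:omega}, it is also at most $2N_I(z)(\mu+\gamma_0)$. The smaller of these two bounds gives the claim.
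\end{proof}

\begin{lemma}\label{lem:window}
For every $G\ge2$,
$$\sum_{\alpha}\sum_z\gamma_\alpha\min\{N_{I_\alpha}(z)\mu_\alpha(z),\tau\}\le C\kappa^2G\,SAH\,\tau+\frac{C\kappa^3}GR.$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:window}]
Fix $z$ and drop it from the notation. There are at most $\kappa$ phases and at most $\kappa$ block lengths. The reference queries contribute at most $\kappa\tau$.

The correction queries of a right block $I$ contribute $\mathrm{cost}(I)=\sum_\gamma\min\{N_IPf_\gamma(W_{I^-}),\gamma\tau\}\le\tau$. For any $\theta>0$, use the second argument of the minimum when $\gamma<\theta$ and the first when $\gamma\ge\theta$. This gives
\begin{equation}\label{eq:cost}
\mathrm{cost}(I)\le2\theta\tau+N_I\,P(W_{I^-}-\theta)_+.
\end{equation}

Blocks with $N_I=0$ cost nothing. Call $I$ \emph{heavy} if $N_I>N_\Phi/G$, where $\Phi$ is its phase. Each phase contains fewer than $G$ heavy blocks of each length. So the heavy blocks cost at most $\kappa^2G\tau$ in total.

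Assign every remaining right block $I$ to the smallest block $J\supseteq I$ with $N_J\ge GN_I$. This block exists and strictly contains $I$, so it contains $I^-$. Fix $J$ and a length, and consider the blocks $I$ of that length assigned to $J$. We make two observations.
\begin{itemize}
\item There are at most $2G$ of them. Indeed, by minimality, $N_I>N_{J'}/G$ for the half $J'$ of $J$ that contains $I$.
\item Their predecessors $I^-$ are disjoint subsets of $J$. So $\sum_IW_{I^-}\le W_J$, and therefore $\sum_I(W_{I^-}-\theta)_+\le(W_J-\theta)_+$.
\end{itemize}
Apply \eqref{eq:cost} with $\theta_J=2PW_J+\gamma_0$ and sum over lengths. The assigned blocks cost at most
$$\kappa\sum_J\Big(4G\tau\,\theta_J+\frac{N_J}G\,P(W_J-\theta_J)_+\Big).$$
The functions $W_J$ for blocks of one length sum to at most $1$, and there are at most $2K$ blocks. Hence $\sum_J\theta_J\le2\kappa+1$.

It remains to sum the second term over $z$. Lemma \ref{lem:super} is a deterministic statement about any policy and any two ordered supersolutions. We may therefore apply it to $\pi_k$ and $W_J$ for $k\in J$, even though $W_J$ depends on later episodes. Since $d_k(z)$ is at most the probability that $\pi_k$ visits $z$, part (c) gives
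$$\sum_zN_J(z)\,P\big(W_J-\theta_J(z)\big)_+(z)\le6\kappa\sum_{k\in J}\rho_k.$$
Each episode lies in at most $\kappa$ blocks, so \eqref{eq:rho} completes the proof.
\end{proof}

\subsection{Upper bound of regret}
Multiply the bound of Lemma \ref{lem:one} by $\gamma_\alpha$ and sum over all pairs. The terms $2\gamma_0N_I(z)$ add up to at most $2\gamma_0\kappa T\le\kappa$. Next apply Lemmas \ref{lem:conc}(b), \ref{lem:size} and \ref{lem:window}, together with \eqref{eq:rho} and $\eta B'^2\iota\le\tau$. We obtain
$$\Err\le C\eta M^3K\Gamma+C\kappa^2G\,SAH\,\tau+C\Big(\eta M^2(c_1H+c_2)+\frac{\kappa^3}G\Big)(R+\Err).$$
Take $G=C'\kappa^3$ and $\eta\le\eta_0:=1/\big(C'M^2(B+c_1H+c_2)\big)$. For a large enough absolute constant $C'$, we have $\eta\le1/B'$ and the coefficient of $R+\Err$ is at most $1/4$. Combining this with Lemma \ref{lem:decomp} gives
$$R\le\tO\big(\eta K\Gamma+SAH/\eta\big).$$
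Choose $\eta=\min\{\eta_0,\sqrt{SAH/(K\Gamma)}\}$ and recall that $\Reg(K)\le HR$. This proves Theorem \ref{thm:main}.\qed

\section{Missing proofs in Section \ref{sec:priv}}\label{app:priv}
\begin{proof}[Proof of Lemma \ref{lem:priv}]
\emph{Privacy.} The public randomness is independent of the data. Given it, the user sends $m$ randomized responses, each with likelihood ratio at most $e^{\epsilon_0}$. Since $m\epsilon_0\le\epsilon$, the mechanism is $\epsilon$-LDP.

\emph{Hashing.} From $q\ge2$ and $q-1\le e^{\epsilon_0}\le q$ we get
$$p-\frac1q=\frac{(q-1)(e^{\epsilon_0}-1)}{q(e^{\epsilon_0}+q-1)}\ge\frac{1-e^{-\epsilon_0}}4.$$
Condition on $(t,j)$, $\mathcal C$ and $\xi$, which leaves $\mathsf h$ uniform. The event $O=\mathsf h(\xi')$ has probability $p$ if $\xi'=\xi$ and probability $1/q$ otherwise. Using $(1-e^{-\epsilon_0})^{-2}\le1+2\sigma_{\epsilon_0}^2$, we obtain
\begin{equation}\label{eq:hash}
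\E\widehat f(\xi')=\one\{\xi'=\xi\},\qquad\E\widehat f(\xi')^2\le16\cdot\one\{\xi'=\xi\}+32\sigma_{\epsilon_0}^2,\qquad|\widehat f(\xi')|\le4(1+1/\epsilon_0).
\end{equation}

\emph{Unbiasedness.} The probability in step (2) is at most one, because $1-(1-1/j)^c\ge1-e^{-c/j}\ge c/(2j)$ for $c\le j$. Fix the partition and a nonzero entry $x$. Let $t$ be its level, let $c$ be the number of entries of that level in its group $\mathcal G$, and let $j$ be the power of two with $j/2<c\le j$. Then $j\le2|\mathcal G|\le4H/m$. Writing $y_{\mathcal G}$ for the restriction of $y$ to the group,
\begin{equation}\label{eq:tj}
t^2j\le8\|y\|_2^2\ \text{ and }\ tj\le4\|y_{\mathcal G}\|_1\quad\text{if }t>\gamma_0,\qquad tj\le|\mathcal G|/T\quad\text{if }t=\gamma_0.
\end{equation}
In both cases $(t,j)\in\mathcal U$. Given that this pair is drawn, $x$ is picked with probability $(1-(1-1/j)^c)/c$, by symmetry. So $\xi=(x,\operatorname{sign}y(x))$ with probability $|y(x)|/(2tj)$. No other pair can select $x$, and zero entries are never selected. By \eqref{eq:hash}, $\E\widehat y=y$.

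\emph{Range.} We have $|\mathcal U|=O(\kappa^2)$, $tj\le4H/m$ and $1/m\le1/H+2\epsilon_0/\epsilon$. So \eqref{eq:hash} gives $\|\widehat y\|_\infty\le\tO(1+H/\epsilon)$.

\emph{Second moment.} Fix a group and a drawn pair $(t,j)$. The set $\mathcal C$ has expected size $|\mathcal G|/j$, so \eqref{eq:hash} gives
$$\E\|\widehat y_{\mathcal G}\|_2^2\le C|\mathcal U|^2\Big((tj)^2\,\P[\xi\ne\perp]+t^2j\,S|\mathcal G|\,\sigma_{\epsilon_0}^2\Big).$$
We have $t^2j\le8n$, and $\xi\ne\perp$ is possible only when \eqref{eq:tj} holds. Summing over groups,
$$\E\|\widehat y\|_2^2\le C|\mathcal U|^2\Big(\E\sum_{\mathcal G}\|y_{\mathcal G}\|_1^2+K^{-2}+nSH\sigma_{\epsilon_0}^2\Big).$$
Two distinct steps share a group with probability at most $1/m$. Also $\|y\|_1^2\le H\|y\|_2^2$. Therefore
$$\E\sum_{\mathcal G}\|y_{\mathcal G}\|_1^2\le\|y\|_2^2+\|y\|_1^2/m\le2\|y\|_2^2+2\iota\|y\|_1^2/\epsilon.$$
Finally, either $\epsilon_0=\epsilon$, or $\epsilon_0=\iota$ and then $SH\sigma_{\epsilon_0}^2\le1/K$.
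\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
In this appendix rewards are in their original units. Policies may be randomized and history-dependent.

\subsection{A reduction to Markov chains}
Consider a \emph{baseline} MDP in which actions have no effect and rewards are a deterministic function of $(h,s)$. Let $V^0$ be its value function. Suppose that some nodes $x=(h,s)$ are \emph{coins}: they have two equally likely successors $x^+$ and $x^-$, with $V^0(x^+)-V^0(x^-)=2g>0$. Suppose also that coins are reachable only on an event $E$ of probability $v$ that is determined by the initial state. Let $d=(d_x)$ list the probabilities of visiting the coins, and put $n=\|d\|_1^2/\|d\|_2^2\le SH$.

Let $\Delta\le1/(10H)$, and let $\theta=(\theta_x)$ with $\theta_x\in\{0,1,\dots,A\}$. The MDP $\theta$ differs from the baseline only in that action $\theta_x$ at coin $x$ leads to $x^+$ with probability $(1+\Delta)/2$. If $\theta_x=0$, the coin is unchanged. Under any policy, the likelihood ratio of a trajectory between $\theta$ and the baseline lies in $[(1-\Delta)^H,(1+\Delta)^H]\subseteq[0.9,1.2]$.

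For $\theta_x=0$, let $\phi_{x,a}=\pm1$ if the trajectory plays $a$ at $x$ and moves to $x^\pm$, and let $\phi_{x,a}=0$ otherwise. Let $\phi$ be the vector of these variables.

\begin{lemma}\label{lem:info}
Let $O$ be the output of an $\epsilon$-LDP mechanism applied to a trajectory of any policy in the MDP $\theta$. Then
$$\E\big\|\E[\phi|O]\big\|_2^2\le\min\big\{1.2\|d\|_1,\ \ 2v\epsilon,\ \ 1.2\,v\|d\|_\infty/\se\big\}.$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:info}]
The first bound is Jensen's inequality. For the other two, let $\varrho(X,o)$ be the density of the law of $O$ given the trajectory $X$ with respect to the marginal law of $O$. It lies in $[e^{-\epsilon},e^\epsilon]$.

Each coin is visited at most once, and the coins appearing in $\phi$ are fair. Hence $\E[e^{\langle u,\phi\rangle}|E]\le e^{\|u\|_2^2/2}$ for every vector $u$. Given $E$, conditioning on $O$ multiplies the probability of a trajectory by at most $e^\epsilon$. With $u=\E[\phi|O,E]$, Jensen's inequality gives $e^{\|u\|_2^2}\le e^{\epsilon+\|u\|_2^2/2}$, so $\|u\|_2^2\le2\epsilon$. Since $\phi=0$ outside $E$,
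$$\E\|\E[\phi|O]\|_2^2\le\E\|\E[\phi|O,\one_E]\|_2^2\le2v\epsilon.$$

The coordinates of $\phi$ have mean zero and second moment at most $1.2\|d\|_\infty$. They are orthogonal: those of one step have disjoint supports, and those of different steps are martingale differences. Also $\E[\phi|O=o]=\E_X[\phi\cdot(\varrho(X,o)-1)\one_E]$. Bessel's inequality gives
$$\|\E[\phi|O=o]\|_2^2\le1.2\|d\|_\infty\,\E_X\big[(\varrho(X,o)-1)^2\one_E\big].$$
For fixed $X$ and $o$ drawn from the marginal law, $\varrho(X,o)$ has mean one. Its variance is thus at most $(e^\epsilon-1)(1-e^{-\epsilon})=1/\se$. Integrating over $o$ gives the third bound.
\end{proof}

\begin{lemma}\label{lem:assouad}
Let $\mathcal I$ be at least the minimum in Lemma \ref{lem:info}. Let $K\ge nAH^2/\mathcal I$ and $\Delta=0.1\sqrt{nA/(K\mathcal I)}$. Then every $\epsilon$-LDP protocol has, for some $\theta$,
$$\E\,\Reg(K)\ge0.007\,g\,\|d\|_1\sqrt{nAK/\mathcal I}.$$
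\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:assouad}]
The condition on $K$ ensures $\Delta\le1/(10H)$. Telescoping $V^0$ shows that the value of $\pi$ in the MDP $\theta$ is
$$V_1^0(\nu)+g\Delta\sum_{x:\theta_x\ne0}\P_{\theta,\pi}[\text{visit }x\text{ and play }\theta_x].$$
Let $\pi(a|x)$ be the baseline probability that $\pi$ plays $a$ given that it visits $x$, and let $\bar\pi(a|x)=\frac1K\sum_k\pi_k(a|x)$. The likelihood ratio bounds give
\begin{equation}\label{eq:reglow}
\Reg(K)\ge Kg\Delta\sum_{x:\theta_x\ne0}d_x\big(0.9-1.2\,\bar\pi(\theta_x|x)\big).
\end{equation}

Draw the $\theta_x$ independently, equal to $0$ with probability $1/2$ and uniform on $[A]$ otherwise. Let $\P_\theta$ be the joint law of the agent's randomness and all messages. Let $\theta^{x\to a}$ be $\theta$ with entry $x$ replaced by $a$, and put
$$\mathsf k_x=\E_\theta\frac1A\sum_{a=1}^A\mathrm{KL}\big(\P_{\theta^{x\to0}}\,\|\,\P_{\theta^{x\to a}}\big)=\frac2A\,\E_\theta\Big[\one\{\theta_x=0\}\sum_{a=1}^A\mathrm{KL}\big(\P_\theta\,\|\,\P_{\theta^{x\to a}}\big)\Big].$$
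Suppose $\theta_x=0$, and condition on the past. The next message under $\theta^{x\to a}$ has density $1+\Delta\E[\phi_{x,a}|O]$ relative to its law under $\theta$. Since $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$, this message adds at most $\Delta^2\E\big(\E[\phi_{x,a}|O]\big)^2$ to the divergence. The chain rule and Lemma \ref{lem:info} give
$$\sum_x\mathsf k_x\le2K\Delta^2\mathcal I/A=0.02n.$$

By Pinsker's and Jensen's inequalities, $\E[\bar\pi(\theta_x|x)\mid\theta_x\ne0]\le1/A+\sqrt{\mathsf k_x/2}$. Substitute this into \eqref{eq:reglow}, and use $A\ge2$ and Cauchy--Schwarz. The regret averaged over $\theta$ is at least
$$\frac{Kg\Delta}2\Big(0.3\|d\|_1-\|d\|_2\sqrt{0.02n}\Big)\ge0.07\,Kg\Delta\|d\|_1.\qedhere$$
\end{proof}

\subsection{Nested random walks}
A \emph{gadget of radius $L$} is a layered Markov chain whose nodes carry integer positions. The position is a martingale that starts at $0$ and ends at $\pm L$. Some nodes are marked as coins, and these change the position by $\pm1$. The \emph{width} is the largest number of nodes in a layer before the last one. The \emph{length} is the number of transitions. A single coin is a gadget of radius, width and length $1$.

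\begin{lemma}\label{lem:gadget}
Let $m_0\ge m_1=\dots=m_D\ge1$ be integers and let $L=\prod_{i=0}^Dm_i$. There is a gadget of radius $L$ with the following properties.
\begin{enumerate}
\item[(a)] Its width is at most $3(D+1)m_0$ and its length is at most $2^{D+1}L^3/m_0$.
\item[(b)] Its coin visitation probabilities satisfy $\|d\|_1\ge2^{-D-1}L^2$ and $\|d\|_2^2\le2^{D+1}L$.
\item[(c)] Every path contains at most $L^2$ coins and travels a total distance of at most $3^{D+1}L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:gadget}]
Let $\mathsf G_{-1}$ be a single coin, and let $L_i=m_0\cdots m_i$ with $L_{-1}=1$. The gadget $\mathsf G_i$ simulates $m_i^2$ steps of a simple random walk on the sites $jL_{i-1}$, $|j|\le m_i$, started at $0$ and absorbed at the two ends. Each step from an interior site runs a shifted copy of $\mathsf G_{i-1}$. A final mean-preserving transition sends every site to $\pm L_i$. We take $\mathsf G_D$.

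(a) For $i=0$, all sites move at the same time. For $i\ge1$, consider step $t$ of the walk. At most $m_i$ interior sites have $j\equiv t\pmod2$, and only these can be occupied. We serve them one after another while the other sites wait. A walker who has already moved has the opposite parity, so she is not served twice.

Each level therefore adds at most $2m_i+1\le3m_0$ to the width. The lengths satisfy $\mathrm{len}_0\le2m_0^2$ and $\mathrm{len}_i\le m_i^3\,\mathrm{len}_{i-1}+1\le2m_i^3\,\mathrm{len}_{i-1}$.

(b) For one level with parameter $m$, let $p_t(j)$ be the probability that the walk is at the interior site $j$ at time $t<m^2$. The visitation probability of a coin is a product of such numbers, one from each level. So both norms factor over levels.

The sum $\sum_{t,j}p_t(j)$ is the expected number of moves, which equals the mean square of the walk at time $m^2$. It is therefore at least $m^2$ times the probability of absorption, and also at least $m^2$ times the probability of no absorption. Hence it is at least $m^2/2$. Next, $p_t(j)\le2^{-t}\binom t{\lfloor t/2\rfloor}\le(t+1)^{-1/2}$, so $\sum_{t,j}p_t(j)^2\le2m$.

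(c) The number of coins on a path grows by a factor of at most $m_i^2$ at level $i$. The distance satisfies $\mathrm{dist}_i\le m_i^2\,\mathrm{dist}_{i-1}+2L_i$, so $\mathrm{dist}_i\le3^{i+1}L_i^2$ by induction.
\end{proof}

\subsection{The hard instances}
Take a gadget of radius $L$, width $\mathrm{wid}\le S/2$ and length $\mathrm{len}\le H/4$. Reserve three states called \emph{wait}, \emph{win} and \emph{lose}. The last two are absorbing. The only reward is $1$ in state \emph{win} at each step $h>H/2$.

Using the other $S-3$ states and steps $2,\dots,\lfloor H/2\rfloor$, place
$$N=\Big\lfloor\frac{S-3}{\mathrm{wid}}\Big\rfloor\Big\lfloor\frac{\lfloor H/2\rfloor-1}{\mathrm{len}}\Big\rfloor\ge\frac{SH}{32\,\mathrm{wid}\cdot\mathrm{len}}$$
disjoint copies of the gadget. Identify their final positions $L$ and $-L$ with \emph{win} and \emph{lose}. The initial state is \emph{wait} with probability $v$, which is the event $E$, and \emph{lose} otherwise. Choose the transitions out of \emph{wait} so that each copy is entered with probability $v/N$.

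The baseline value at position $j$ is $\lceil H/2\rceil(1+j/L)/2$, and \emph{wait} has the value of position $0$. So $g=\lceil H/2\rceil/(2L)\in[H/(4L),H/(2L)]$.

We now bound $\VV$ and $\LL$ for each MDP $\theta$. Outside $E$ all $\delta_h$ vanish, so $\VV\le v$ by the proof of Lemma \ref{lem:ltv}. A path has at most $L^2$ coins, so $0\le V^\star-V^0\le g\Delta L^2$. Hence $H|\delta_h|$ is at most $g$ times the distance moved at step $h$, plus $2g\Delta L^2$. If every path travels a distance of at most $\mathrm{dist}$, then
\begin{equation}\label{eq:member}
\LL\le v\Big(\frac{\mathrm{dist}+L^2/5}{2L}\Big)^2.
\end{equation}

\textbf{The first and third terms.} Use a single coin as the gadget. By \eqref{eq:member}, $\LL\le v$, so every MDP $\theta$ lies in $\mathfrak M(v,\lambda)$. We have $n=N\ge SH/32$, $\|d\|_1=v$ and $\|d\|_\infty=v/n$. Take $\mathcal I=1.2\min\{v,\,v^2/(n\se)\}$. The assumption on $K$ allows us to apply Lemma \ref{lem:assouad}, which gives
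\begin{equation}\label{eq:first}
\E\,\Reg(K)\ge\Omega\Big(H\sqrt{nAK\max\{v,\,n\se\}}\Big)=\Omega\Big(\sqrt{SAH^2T(v+SH\se)}\Big).
\end{equation}

\textbf{The middle term.} Let $c\in(0,1/2]$ be a small constant depending only on $D$, and let $a=\min\{S,\sqrt\lambda\}$. Two cases are already covered by \eqref{eq:first}. If $\epsilon<1$, then $\lambda v/\epsilon\le H/\epsilon\le2SH\se$. If $\epsilon\ge1$ and $a<1/c$, then $\lambda$ is bounded in terms of $D$, because $\lambda\le H\le S^D$. So assume $\epsilon\ge1$ and $a\ge1/c$.

Let $a'=(\sqrt\lambda/a)^{1/D}$. Then $1\le a'\le a$, since $a'>1$ forces $a=S\ge H^{1/D}\ge a'$. Apply Lemma \ref{lem:gadget} with
$$m_0=\lceil ca\rceil\le2ca,\qquad m_1=\dots=m_D=\lceil ca'\rceil\le a'.$$
This gives $c^{D+1}\sqrt\lambda\le L\le2c\sqrt\lambda$. The width is at most $6(D+1)cS$. The condition $\lambda\le\lambda^\star$ implies $\lambda^{3/2}/a\le H$, so the length is at most
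$$2^{D+1}m_0^2\,(\sqrt\lambda/a)^3\le2^{D+3}c^2H.$$
For small enough $c$, the gadget therefore fits. Moreover, \eqref{eq:member} gives $\LL\le9^{D+1}L^2v\le\lambda v$, so every MDP $\theta$ lies in $\mathfrak M(v,\lambda)$.

With constants depending only on $D$, Lemma \ref{lem:gadget} gives $N=\Omega(SH/L^3)$, $\|d\|_1=\Omega(vL^2)$ and $\|d\|_2^2=O(v^2L/N)$. Thus $n=\Omega(SH)$. Take $\mathcal I=2v\epsilon$. Since $K\ge SAH^3/v\ge nAH^2/\mathcal I$, Lemma \ref{lem:assouad} gives
$$\E\,\Reg(K)\ge\Omega\left(\frac HL\cdot vL^2\cdot\sqrt{\frac{SHAK}{v\epsilon}}\right)=\Omega\left(\sqrt{SAH^2T\cdot\frac{\lambda v}\epsilon}\right).$$
The larger of this bound and \eqref{eq:first} proves Theorem \ref{thm:lower}.\qed

\end{document}
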